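# Optimal Model Checking of Event-Driven Programs with Branching Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an event-driven program, threads post messages to handlers, which process them one at a time. The Event-DPOR algorithm of Abdulla et al. explores every equivalence class of executions of such a program. It is known to explore each class only once when the program is *non-branching*, that is, when messages sharing a handler have fixed access sequences. We remove this restriction. Our algorithm, Cover-DPOR, runs exactly one execution per class, and no blocked execution, for every terminating program in their model of sequential consistency and multiset mailboxes. With at most two handlers and any number of other threads, its time per class is polynomial in the execution length. With more handlers it calls an NP solver. It stores the executions that it has run. We prove lower bounds for both costs. With three handlers, the classes cannot be listed in output-polynomial time unless P = NP. With one handler, every deterministic optimal algorithm that treats the code as a black box needs memory nearly linear in the number of classes, on a family of programs with short executions and large constant tables.

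## 1 Introduction

Servers, device drivers and mobile applications are often organized around *handler threads*. A handler takes a message from its mailbox, executes it to completion, and takes another, while other threads run concurrently and share memory with it. The behavior of such a program depends on the interleaving of its threads and on the order in which messages are taken.

Stateless model checking [10] examines these choices by running the program repeatedly. Dynamic partial order reduction (DPOR) [9] saves runs by identifying executions that order all conflicting accesses alike. A DPOR algorithm is *optimal* if it runs exactly one execution from each equivalence class [1]. For event-driven programs, the equivalence should ignore the order of non-conflicting messages, even on a common handler.

Abdulla et al. [2] designed Event-DPOR for this equivalence. They proved it correct for all programs and optimal for non-branching ones. The restriction excludes, for example, a message on a shared handler that tests a flag before updating a variable. They give no polynomial bound on the time per class, and show that their redundancy test is NP-hard.

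In this paper, we present Cover-DPOR, which needs no restriction on branching. Consider a terminating program in the model of [2], with $N$ classes and executions of length at most $n$. We prove the following.

- **Optimality.** Cover-DPOR runs the program exactly $N$ times, once per class (Theorems 2 and 3).
- **Cost.** With at most two handlers, it takes time $N\cdot\mathrm{poly}(n)$. In general, it makes at most $n^2N$ calls to an NP solver. Its memory is $N\cdot\mathrm{poly}(n)$ (Theorem 4).
- **Two handlers is the limit.** With three handlers, no algorithm lists the classes in time polynomial in $N$, $n$ and the code size unless P = NP, even for non-branching programs (Theorem 5).
- **The memory is needed.** On certain one-handler programs with $n=O(\log N)$, every deterministic optimal black-box algorithm needs $\Omega(N/\log^5N)$ bits (Theorem 6). These programs contain large tables, so the bound is exponential in the execution length but not in the code size.

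The results are theoretical; we report no implementation.

## 2 Related Work

The closest work is [2], from which we take the model, the equivalence, and the idea of reversing a race by a large happens-before prefix. Earlier DPOR algorithms for event-driven programs [12,16] have no optimality guarantee. Handlers can also be encoded by locks and analyzed with LAPOR [14], which may explore executions that it must later abort.

Without handlers, optimality is achieved by Optimal-DPOR [1] and by unfolding-based exploration [18]. Both may use exponential memory, and the latter solves an NP-complete subproblem [17]. TruSt [13] and POP [3] are optimal with memory polynomial in $n$. Theorem 6 shows that this guarantee cannot be extended to event-driven programs by black-box methods.

Deciding whether a trace can be realized by an event-driven execution is NP-complete [2], by a reduction that uses one handler per variable. For FIFO mailboxes, twelve handlers suffice for hardness [4]. That proof uses nested posting, as ours does. For multiset mailboxes, we locate the threshold between two and three handlers.

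We also use several general techniques. Traversing a graph of solutions, with a proof that some neighbor is closer to any target, is standard in enumeration; see proximity search [8]. Asking a solver for a new execution goes back at least to maximal causality reduction [11]. Hardness through instances with few solutions follows [15], and the division into stages in our memory bound follows Borodin and Cook [6].

## 3 Main Concepts and Challenges

### 3.1 Review of Event-DPOR

Event-DPOR runs an execution, finds its races, and builds *wakeup sequences* that reverse them. It discards a sequence if a message whose branch has already been explored could be moved to the front of some extension of it. For a message that has not started, this depends on all the accesses that the message will perform.

### 3.2 Challenges for Branching Programs

Consider a thread `y = 1` and two messages on one handler:

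$$p:\ [\texttt{a = y; if (a == 0) b = x}]\qquad q:\ [\texttt{x = 1}].$$

Running $q$ before $p$ gives a new class if $p$ reads 0 from `y`. If $p$ reads 1, the messages commute. Whether the choice of $q$ was redundant thus depends on a race that is resolved later. We therefore do not assign classes to branches of a search tree. We keep a set of executions and close it under race reversal.

The next difficulty is the number of reversals. Reversing a race removes its first event and everything that depends on it. If this leaves two unfinished messages on each of $k$ handlers, a wakeup sequence can start only one message of each pair, which gives $2^k$ choices. Even for fixed $k$, messages can overlap in exponentially many patterns.

Two handlers are special. When a message starts, at most one other message is in progress. If the start lets that other message finish, then it was the only start still missing, so it is uniquely determined. This makes long chains of overlapping messages rigid, and polynomially many reversals suffice. With three handlers, such a chain on two of them can act as a clock for a hard scheduling problem on the third.

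## 4 Computation Model

### 4.1 Programs

We use the model of [2]. A program has finitely many normal threads, handlers and shared variables, and memory is sequentially consistent. Any thread or message may post a message to a handler, and posting never blocks. An idle handler may start any message in its mailbox. Code is deterministic, and registers are private to each normal thread and message. As in [2], we also call normal threads *messages*, and assume that the first step of a message is local.

The *label* of a step records whether it is local, a post to a given handler, or an access to one variable. For an access, it also records the variable and the values read or written. Read-modify-write steps are allowed, and a failed compare-and-swap may count as a read.

The *history* of a normal thread consists of its name and its labels so far. The history of a posted message consists of the history of its poster up to and including the post, a separator, and its own labels so far. A history determines whether the message has finished. If it has not, the history determines the kind of the next step and the variable accessed. Together with the value read, it determines the next label.

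All executions have length at most $n$. In cost bounds, a step takes time $\mathrm{poly}(n)$ and a label has $\mathrm{poly}(n)$ bits.

### 4.2 Events, Executions, Happens-before Ordering, and Equivalence

The *event* $\langle p,i\rangle$ is the $i$-th step of message $p$. A posted message is named by the event that posts it. An *execution* $E$ is a sequence of events that can be performed from the initial state, and $\mathrm{dom}(E)$ is its set of events. It is *maximal* if it cannot be extended, that is, if all normal threads and posted messages have finished. A dot denotes concatenation.

**Definition 1 (Happens-before, Equivalence [2]).** The order $\to_E$ is the transitive closure of the pairs $(e,e')$, with $e$ before $e'$ in $E$, such that

- $e$ and $e'$ belong to one message, or
- they access one variable and at least one of them writes, or
- $e$ posts the message whose first event is $e'$.

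The *trace* of $E$ is $(\mathrm{dom}(E),\to_E)$. We write $E\simeq E'$ if the traces coincide. A *class* is a $\simeq$-class of maximal executions, and $N$ is the number of classes.

## 5 The Cover-DPOR Algorithm

### 5.1 Central Concepts in Cover-DPOR

**Definition 2 (Happens-before Prefix, Race [2]).** For executions $u$ and $E$, write $u\sqsubseteq E$ if $\mathrm{dom}(u)$ is a $\to_E$-downward closed subset of $\mathrm{dom}(E)$ on which $\to_u$ and $\to_E$ agree. A *race* of a maximal execution $E$ is a pair $e\to_E e'$ of conflicting accesses in different messages, with no event between them in $\to_E$.

The relation $\sqsubseteq$ is transitive. We now describe it without reference to the code. An *event order* is a finite partially ordered set of events in which the events of each message form a chain beginning with its first event. It also specifies the handler of each posted message, and which events are last in their messages. The trace of a maximal execution is an event order, and so is each of its downward closed subsets.

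**Definition 3 (Schedule, Cover).** A *schedule* of an event order $D$ is a sequence of distinct events of $D$ such that:

- **(S1)** each event in the sequence is preceded by all its predecessors in $D$;
- **(S2)** if $p$ starts before $q$ on the same handler, then the last event of $p$ occurs before the first event of $q$.

A *cover* of $D$ is a set $\mathcal C$ of schedules such that every schedule $u$ satisfies $\mathrm{dom}(u)\subseteq\mathrm{dom}(u')$ for some $u'\in\mathcal C$.

**Lemma 1.** *Let $E$ be maximal. The schedules of its trace are exactly the executions $u\sqsubseteq E$. Each event of such a $u$ has the same label in $u$ and in $E$.*

**Theorem 1.** *If an event order with $n$ events uses at most two handlers, then a cover with at most $n^3+1$ schedules can be computed in time $\mathrm{poly}(n)$.*

Lemma 1 is proved in Appendix C.1, and Theorem 1 in Appendix A.1.

**Definition 4 (Reversal).** Let $(e,e')$ be a race of $E$. Let $E\setminus e$ be the trace of $E$ without $e$ and its successors. A *reversal* of the race is a sequence $u.e'$, where $u$ is a schedule of $E\setminus e$ that contains all earlier events of the message of $e'$.

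A reversal is an execution. Indeed, $e'$ is not a first event, so by Lemma 1 its message is in progress after $u$. The event $e'$ accesses the same variable as in $E$, but may read another value.

### 5.2 The Algorithm

Fix an order on message names, say the lexicographic one. The *completion* $\widehat v$ of an execution $v$ is the maximal execution obtained by repeatedly running one step of the least enabled message. The algorithm keeps a set $\mathcal E$ of explored executions and a queue, both initially empty.

**Algorithm 1: Cover-DPOR**

```
1  Run(empty sequence)
2  while the queue is not empty do
3      remove an execution E from the queue
4      for each race (e, e') of E do
5          if E uses at most two handlers then
6              for each u in Cover(E \ e) such that u.e' is a reversal do
7                  if not Known(u.e') then Run(u.e')
8          else
9              while Solve(E, e, e') returns a reversal v do Run(v)
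```

It uses four functions. Only the first executes the program. The others are detailed in Appendix A.

- *Run*$(v)$ executes $\widehat v$ and adds it to $\mathcal E$ and to the queue.
- *Cover*$(D)$ returns the cover of Theorem 1.
- *Known*$(v)$ decides from recorded data, in time $\mathrm{poly}(n)$, whether $\widehat v$ is equivalent to a member of $\mathcal E$.
- *Solve*$(E,e,e')$ returns a reversal $v$ with $v\not\sqsubseteq E'$ for all $E'\in\mathcal E$, or reports that there is none. It makes one call to a solver for NP search problems, such as a SAT solver.

## 6 Correctness and Optimality

The next two theorems hold for all programs of Section 4, with any number of handlers. Their proofs are in Appendix C.

**Theorem 2 (Correctness).** *Cover-DPOR terminates, and every maximal execution is equivalent to one that it has run.*

**Theorem 3 (Optimality).** *The executions run by Cover-DPOR are maximal and pairwise inequivalent.*

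## 7 Time and Memory

The results of this section are proved in Appendix B.

**Theorem 4 (Cost).** *Cover-DPOR uses memory $N\cdot\mathrm{poly}(n)$. For programs with at most two handlers, it takes time $N\cdot\mathrm{poly}(n)$. For arbitrary programs, it takes time $N^2\cdot\mathrm{poly}(n)$ plus at most $n^2N$ solver calls, each with input size $N\cdot\mathrm{poly}(n)$ and witness size $O(n\log n)$.*

**Theorem 5 (Three handlers).** *Consider loop-free programs with three handlers and four normal threads, in which posted messages never read. If some algorithm, given the code, lists an execution from every class in time polynomial in $N$, $n$ and the code size, then* P = NP.

These programs are non-branching in the sense of [2]. Conversely, if P = NP, then Theorem 4 gives such an algorithm for any number of handlers. The proofs also settle the corresponding consistency problem.

**Corollary 1.** *Deciding whether an event order has a schedule containing all its events is in* P *for two handlers and* NP*-complete for three.*

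For the memory bound, we need a model of exploration. A *black-box explorer* is a deterministic machine that holds a collection of executions. It may start an empty execution, copy or discard one, or extend one by a step of an enabled message. It sees the label of that step and the resulting local state, and has no other access to the code. It *uses $S$ bits* if its state between steps, including the executions held, fits in $S$ bits. Its computation time is unrestricted.

The explorer is *optimal* on a program if it completes exactly one execution per class, and every step it performs leads, possibly through copies, to an execution that it completes. It may thus backtrack and suspend executions, but it has no blocked executions.

**Theorem 6 (Memory).** *For every sufficiently large $m$, there is a family of programs with one handler, one normal thread and a constant table of $2^{m+1}$ entries, each with $n=O(m)$ and $N=\Theta(m2^m)$, such that every black-box explorer that is optimal on the whole family uses $\Omega(N/\log^5N)$ bits on some member.*

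On this family, the memory of Cover-DPOR is therefore best possible up to a factor polylogarithmic in $N$.

## 8 Concluding Remarks

Optimal exploration of event-driven programs does not require messages to have fixed access sequences. It takes polynomial time per class with up to two handlers, and this cannot be extended to three unless P = NP.

Theorem 6 relies on branching messages and on exact optimality. We leave open whether memory $\mathrm{poly}(n)$ suffices for non-branching programs, or when $\mathrm{poly}(n)$ runs per class are allowed.

## A Detailed Descriptions of Auxiliary Functions

### A.1 Computing Covers (Proof of Theorem 1)

Let $\mathcal M$ be the set of posted messages that have an event in $D$. Normal threads are not in $\mathcal M$. For $f\in D$, let $\mathrm{need}(f)$ be the set of $p\in\mathcal M$ whose first event equals or precedes $f$. For $B\subseteq\mathcal M$, put

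$$D[B]=\{f\in D:\mathrm{need}(f)\subseteq B\}.$$

This set is downward closed and grows with $B$. Let $\mathrm{open}(B)$ be the set of $p\in B$ whose last event is not in $D[B]$. Call $B$ *quiet* if $\mathrm{open}(B)=\emptyset$, and write $B+p$ for $B\cup\{p\}$.

A message $p\notin B$ *can start at* $B$ if its first event is in $D[B+p]$ and no message of $\mathrm{open}(B)$ is on its handler. A set is *reachable* if it arises from $\emptyset$ by such starts. A reachable set has at most one open message per handler.

**Lemma 2.** *(i) Every schedule $u$ has $\mathrm{dom}(u)\subseteq D[B]$ for some reachable $B$. (ii) From a sequence of starts reaching $B$, one can compute in polynomial time a schedule with event set $D[B]$.*

*Proof.* (i) Take the messages of $\mathcal M$ in the order in which they start in $u$. Suppose that $p$ starts when those in $B'$ have started. By (S1), its first event is in $D[B'+p]$, and all earlier events of $u$ are in $D[B']$. By (S2), these include the last events of all messages of $B'$ on its handler. So $p$ can start at $B'$. By (S1), the final set $B$ has $\mathrm{dom}(u)\subseteq D[B]$.

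(ii) List $D[\emptyset]$. For each start, from $B'$ to $B'+p$, append $D[B'+p]\setminus D[B']$. Order each part topologically. Then (S1) holds. The only message of $\mathcal M$ that starts in an appended part is $p$, and the earlier messages on its handler have ended in $D[B']$. So (S2) holds. ∎

It remains to compute at most $n^3+1$ reachable sets such that every reachable set is contained in one of them. Two facts follow directly from the definitions. For $B\subseteq G$:

- **(F1)** $\mathrm{open}(G)\cap B\subseteq\mathrm{open}(B)$.
- **(F2)** If $\mathrm{open}(G)\subseteq\mathrm{open}(B)$ and $p$ can start at $B$, then $p\in G$ or $p$ can start at $G$.

**The procedure.** Keep a quiet reachable set $Q$, initially empty. For each $a$ that can start at $Q$, perform a *sweep*: set $G:=Q+a$ and repeat the following.

1. If $G$ is quiet, or $G+p$ is quiet for some $p$ that can start at $G$, make that set the new $Q$. Discard all records and restart with the sweeps from this $Q$.
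2. Otherwise $G$ has exactly one open message $c$. If some $p$ can start at $G$ with $\mathrm{open}(G+p)=\{c\}$, set $G:=G+p$ and go to step 1.
3. Otherwise call $G$ *saturated*. Record $G$, and record $G+p$ for each $p$ that can start at $G$. If one of these has $\mathrm{open}(G+p)=\{p\}$, set $G:=G+p$ and go to step 1. If none has, end the sweep.

The message chosen in step 3 is unique. Since $c$ is open in $G$ but not in $G+p$, the last event $f$ of $c$ satisfies $\mathrm{need}(f)\setminus G=\{p\}$.

When all sweeps have ended without a restart, return $Q$ and the recorded sets. Each restart enlarges $Q$ and each iteration enlarges $G$, so the time is polynomial. There are at most $n$ sweeps from the final $Q$, each with at most $n$ saturated sets, and each of these gives at most $n$ records. All recorded sets are reachable, and none is quiet.

**Every reachable set is contained in a returned set.** Let $B$ be reachable, and let $Q$ be the final quiet set. By (F1), $\mathrm{open}(Q\cup B')\subseteq\mathrm{open}(B')$ for every $B'$. So by (F2), we can repeat the starts leading to $B$ from $Q$, skipping the members of $Q$. This gives a sequence of starts

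$$Q=B_0,\ B_1,\ \dots,\ B_r=Q\cup B.$$

If $r=0$, we are done. Otherwise consider the sweep that begins with $B_1$. We show by induction that each $B_i$ with $i\ge1$ satisfies one of the following:

- (a) $B_i\subseteq G$ for a saturated set $G$ of this sweep with $\mathrm{open}(G)=\mathrm{open}(B_i)$;
- (b) $B_i$ has two open messages and is contained in a recorded set.

The first saturated set witnesses (a) for $B_1$. In case (b), both handlers are occupied, so $i=r$. This is where we use the bound on the number of handlers.

Assume (a), with open message $c$, and let $B_{i+1}=B_i+p$. By (F2), the set $G'=G\cup\{p\}$ is recorded, and hence is not quiet. By (F1), applied to $G\subseteq G'$ and then to $B_{i+1}\subseteq G'$,

$$\emptyset\ne\mathrm{open}(G')\subseteq\mathrm{open}(B_{i+1})\subseteq\{c,p\}.$$

There are three cases.

- If $\mathrm{open}(B_{i+1})=\{c,p\}$, then (b) holds.
- If $\mathrm{open}(B_{i+1})=\{c\}$, then $\mathrm{open}(G')=\{c\}$. Since $G$ is saturated, $G'=G$, and (a) holds.
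- If $\mathrm{open}(B_{i+1})=\{p\}$, then $\mathrm{open}(G')=\{p\}$, so $p\notin G$. By uniqueness, the sweep continues from $G$ to $G'$. Its next saturated set witnesses (a).

Thus $B\subseteq B_r$ is contained in a recorded set. Lemma 2 turns the returned sets into a cover. ∎

### A.2 Checking for Redundancy

We keep two tries [5]. The first holds the traces of the members of $\mathcal E$, written as sorted lists of events and ordered pairs. The second holds every history that occurs in a member of $\mathcal E$, with the labels that have followed it or a mark that the message has finished. All keys have length $\mathrm{poly}(n)$, so each operation takes time $\mathrm{poly}(n)$.

*Known*$(v)$ reconstructs $\widehat v$ from the second trie, keeping track of histories, mailboxes and variable values. Members of $\mathcal E$ are maximal, so every recorded unfinished history has a recorded next label. A recorded post also comes with the initial history of the posted message. The reconstruction can therefore fail only when a step reads a value that has not been recorded for its history.

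In that case, $\widehat v$ contains a history that occurs in no member of $\mathcal E$. By Lemma 1 it is equivalent to none of them, and the answer is *false*. Otherwise the reconstruction yields $\widehat v$ exactly, and we look up its trace in the first trie.

### A.3 Finding Reversals with a Solver

A witness for *Solve*$(E,e,e')$ is a sequence $u$ of events of $E$, which takes $O(n\log n)$ bits. The verifier checks that $u.e'$ is a reversal. It then checks, for each $E'\in\mathcal E$, that $u.e'$ is not a schedule of the trace of $E'$. By Lemma 1, this means $u.e'\not\sqsubseteq E'$. Verification takes time $|\mathcal E|\cdot\mathrm{poly}(n)$ and does not use the code.

## B Proofs of Complexity Results

### B.1 Proof of Theorem 4

By Theorem 3, at most $N$ executions are stored and processed. Each has at most $\binom n2$ races. With two handlers, a race costs time $\mathrm{poly}(n)$ by Appendices A.1 and A.2. In general, each solver call either causes a run or ends the treatment of a race. So there are at most $N+\binom n2N\le n^2N$ calls. By Appendix A.3, each input can be written in time $N\cdot\mathrm{poly}(n)$, and solved within that much memory by trying all witnesses. ∎

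### B.2 Proofs of Theorem 5 and Corollary 1

A *flag* is a variable that is initially 0 and is written at most once in any execution, by a plain write of 1. Both lower bounds use the following lemma.

**Lemma 3.** *If all shared variables are flags, then two maximal executions are equivalent if and only if every message reads the same sequence of values in both.*

*Proof.* Equivalent executions have the same labels, by Lemma 1. Conversely, by determinism, the values read determine all events and labels. Every conflict is between the write of a flag and a read of it, and the value read determines their order. ∎

We reduce from 3-SAT [7], through a scheduling problem.

**Timetables.** Given a formula $\varphi$, form *blocks* $1,\dots,J$: first one for each variable, then one for each clause. A variable block has $z_j=2$ *tasks*, one for each of its literals. A clause block has $z_j=3$ tasks, one for each literal occurrence. Put $s_j=3j-2$ and $T=3J+1$. The *delays* are the following triples:

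- $(X,X,1)$ for every task $X$;
- $(X,Y,s_j-s_i+1)$, where $Y$ is an occurrence in clause block $j$ and $X$ is the task of the same literal in variable block $i$.

A *timetable* assigns integers $\sigma(X)$ and $\tau(X)$ to every task, subject to three conditions:

1. $s_j\le\sigma(X)$ and $\tau(X)\le s_j+z_j$ for $X$ in block $j$.
2. $\tau(X)\le\sigma(Y)$ or $\tau(Y)\le\sigma(X)$ for distinct $X,Y$ in one block.
3. $\tau(Y)\ge\sigma(X)+d$ for every delay $(X,Y,d)$.

In a timetable, the tasks of block $j$ occupy the $z_j$ unit intervals of $[s_j,s_j+z_j]$ in some order. For such an arrangement, a delay of the second kind is violated exactly when $Y$ is first in its block and $X$ is second in its block. Call a literal true if its task is first in its variable block. The delays then say that the first occurrence in each clause block is true. Hence a timetable exists if and only if $\varphi$ is satisfiable.

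**The program.** The handlers are $h_0,h_1,h_2$, and all variables are flags. There are three kinds of posted messages.

- *Clock messages* $c_0,\dots,c_{2T+2}$. Message $c_k$ runs on $h_{k\bmod2}$. It sets $\beta_k$, posts $c_{k+1}$ if that exists, posts the tasks of block $j$ if $k=2s_j$, and finally sets $\varepsilon_k$.
- *Timers.* Each delay $(X,Y,d)$ has a chain of $2d$ messages on $h_0,h_1,\dots,h_0,h_1$. Each posts the next, and the last sets a flag belonging to this delay.
- *Tasks.* Task $X$ runs on $h_2$. It posts the first timer message of each delay $(X,\cdot,\cdot)$, and finally sets $\varepsilon_X$.

The four normal threads perform *tests*. A test reads a flag and stops the thread unless the flag has the stated value.

- Thread 0 posts $c_0$. For $k=0,\dots,2T+1$, it then tests $\beta_{k+1}=1$ followed by $\varepsilon_k=0$.
- Thread $i\in\{1,2,3\}$ goes through the blocks $j$ that have an $i$-th task $Y$, in order. It tests that the flag of each delay $(\cdot,Y,\cdot)$ is 1. It then tests $\varepsilon_Y=0$, $\varepsilon_Y=1$ and $\beta_{2(s_j+z_j)+2}=0$, in this order.

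The program has $O(J^2)$ statements. Each thread has $O(J)$ tests. By Lemma 3, a class is determined by the first failing test of each thread, if any. So $N=O(J^4)$. Call an execution *passing* if all tests are performed and succeed.

**A passing execution gives a timetable.** For $k\le2T+1$, let *phase* $k$ last from the write of $\beta_k$ to that of $\beta_{k+1}$. Let *period* $t$ consist of phases $2t$ and $2t+1$. The tests of thread 0 show that $c_k$ occupies its handler throughout phase $k$. Within periods $0,\dots,T$, timer events on $h_0$ therefore lie in odd phases, and timer events on $h_1$ lie in even phases. So a timer event on $h_1$ lies in a strictly later period than any earlier timer event on $h_0$.

Let $\sigma(X)$ and $\tau(X)$ be the periods of the first and last events of $X$. Condition 1 holds because tasks are posted after $\beta_{2s_j}$ is set, and because of the last two tests for each task. Condition 2 holds because tasks share a handler. The timer of $(X,Y,d)$ is posted after $X$ starts, and the tests show that it ends before $Y$ does. It moves $d$ times from $h_0$ to $h_1$, which gives condition 3.

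**A timetable gives a passing execution.** For $k=0,\dots,2T+2$, perform the following round.

1. Run $c_k$ up to, but excluding, its write of $\varepsilon_k$.
2. If $k\ge1$, let thread 0 test $\beta_k=1$ and $\varepsilon_{k-1}=0$, and then finish $c_{k-1}$.
3. Run all timer messages waiting at $h_{(k+1)\bmod2}$, which is now idle.
4. If $k=2\tau(Y)$ for a task $Y$, perform the tests for $Y$, finishing $Y$ between the two tests of $\varepsilon_Y$.
5. If $k=2\sigma(X)$ for a task $X$, run $X$ up to, but excluding, its write of $\varepsilon_X$.

Since $s_j+z_j\le s_{j+1}$, the tasks do not overlap, and each thread meets its tasks in order. The $i$-th message of the timer of $(X,Y,d)$ runs in round $2\sigma(X)+i$. Its flag is thus set in step 3 of round $2(\sigma(X)+d)\le2\tau(Y)$, before it is tested. The last test for $Y$ succeeds because $\tau(Y)\le s_j+z_j$. All other tests succeed by construction.

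So $\varphi$ is satisfiable if and only if one of the $O(J^4)$ classes is passing. An algorithm as in Theorem 5 would decide this in polynomial time. ∎

**Proof of Corollary 1.** A schedule containing all events exists if and only if a cover contains one. For two handlers, Theorem 1 therefore applies. For three, membership in NP is clear. For hardness, take the events of the program above with all tests succeeding. Order them by program order and posting, and put each test after or before the write of its flag according to the value it expects. If this relation is cyclic, $\varphi$ is unsatisfiable. Otherwise, the schedules containing all events are exactly the maximal passing executions. ∎

### B.3 Proof of Theorem 6

**The programs.** Let $M=2^m$. A *vertex* is a pair $(s,a)$ with *side* $s\in\{0,1\}$ and $a\in\{0,1\}^m$. Let $\Gamma$ map every vertex to a vertex of the other side. The program $P_\Gamma$ has flags `x[s,i]` and `z[s,i,b]`. Its normal thread posts to the handler one message `x[s,i] = 1` for each $s$ and $i$, and the following messages $p_0$ and $p_1$.

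```
p_s:  for i = 1..m:  a[i] = x[s,i];  if z[s,i,a[i]] == 1 then return
      (1-s, b) = Γ(s, a)                      // lookup in a constant table
      for i = 1..m:  z[1-s, i, 1-b[i]] = 1
```

Executions have length $O(m)$. Whichever of $p_0,p_1$ runs first reads a vertex $v$, which the scheduler can choose freely, and looks up $\Gamma(v)$. The scheduler can then choose between $m+1$ outcomes for the second message.

- For some $i\le m$, its bits first differ from $\Gamma(v)$ at position $i$, and it returns there.
- It reads all of $\Gamma(v)$ and looks up $\Gamma(\Gamma(v))$. In this outcome, all reads of `z` return 0.

By Lemma 3, there is one class for each pair $(v,i)$, and one for each *unordered* pair $\{v,\Gamma(v)\}$.

**The family.** Put $\ell=m+2$. Let $L$ be the power of two in $[64\ell,128\ell)$, and put $K=M/L$. On each side, give the vertices distinct *tags* from $\{1,\dots,K\}\times\{1,\dots,L\}$. The vertices of both sides with first coordinate $j$ form *group* $j$, and the two tagged $(j,1)$ are its *centers*. Let $\Gamma(v)$ be the center of the group of $v$ on the other side. The family consists of the programs obtained from all taggings.

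We have $\Gamma(\Gamma(v))=v$ exactly when $v$ is a center. So $N=2M(m+1)-K$.

**Moves.** Only lookups give an explorer information about $\Gamma$ that is not already in its state. We call them *moves*. In an execution whose first vertex is $v$, the first lookup is a *look at* $v$, with answer $\Gamma(v)$. The second is a *commit at* $v$, for which we give both $\Gamma(v)$ and $\Gamma(\Gamma(v))$ as answers.

An explorer using $S$ bits on the whole family thus gives a strategy with at most $2^S$ states. A state determines the next move, or halting. The state and the answers determine the next state. We extend the strategy arbitrarily to combinations that never occur.

Suppose that the explorer is optimal. Every move leads to a completed execution, and each completed execution descends from one look and at most one commit. Consequently:

- each vertex receives at most $m+1$ looks and one commit, hence at most $\ell$ moves;
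- there are exactly $2M-K$ commits, of which exactly $K$ are at centers.

In particular, there are at most $2M\ell-K$ moves. The explorer commits at every non-center but at only half of the centers. We show that a strategy with few states cannot avoid centers so well.

**Stages.** Put $t=\lfloor K/(100\ell)\rfloor$ and $R=\lceil(2M\ell-K)/t\rceil$, so that $Rt\le2M\ell$. A *stage* consists of the next $t$ moves from some state, or fewer if the strategy halts. Within a stage:

- a move at $v$ is a *collision* if no earlier move was at $v$, but some earlier move was in its group;
- a commit at $v$ is *blind* if all earlier moves in its group were looks at $v$.

Let $Y$ count the collisions at non-centers, $B$ the blind commits, and $Z$ the blind commits at centers. Fix the initial state of the stage, and choose the tagging uniformly at random.

*Claim 1.* $\mathbb E[2^Y]\le2^{3t^2/K}$.

Before a move, let $U$ be the set of vertices that have been moved at or given as answers in the stage. Then $|U|\le3t$. Condition on $U$ and its tags. These determine all answers so far, and the remaining tags are uniformly distributed. If the next vertex lies in $U$, it has been moved at or is a center, so $Y$ does not increase. Otherwise it lies in a previously visited group with probability at most $tL/(M-3t)\le2t/K$. Thus $\mathbb E[2^Y]\le(1+2t/K)^t\le2^{3t^2/K}$.

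*Claim 2.* $\mathbb E[2^{0.7B/L-Z}]\le1$.

Condition on the partition into groups. The $2K$ centers are then independent, and each is uniform among $L$ vertices. A move reveals only centers of its own group, and a look reveals only the center on the other side. So when a blind commit at $v$ is chosen, the center of its group on its own side is still uniform, and equals $v$ with probability $1/L$. The commit multiplies $2^{0.7B/L-Z}$ by a factor with conditional expectation

$$2^{0.7/L}\Bigl(1-\frac1{2L}\Bigr)\le\exp\Bigl(\frac{0.7\ln2-0.5}{L}\Bigr)\le1.$$

Other moves leave it unchanged. This proves the claim.

Put $\Delta=S+2$. By Markov's inequality and a union bound over the $2^S$ states, some tagging satisfies

$$Y\le3t^2/K+\Delta\qquad\text{and}\qquad Z\ge0.7B/L-\Delta$$

for the stage from *every* state. Fix such a tagging, and cut the actual exploration into at most $R$ stages.

**Counting.** There are at most $2K\ell$ moves at centers. So the total number of collisions is at most $2K\ell+R(3t^2/K+\Delta)$.

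No vertex receives two commits. Hence a commit that is not blind lies in a group in which its stage visits $\rho\ge2$ distinct vertices. In that stage, the group has at most $\rho$ commits and exactly $\rho-1$ collisions. So there are at most twice as many non-blind commits as collisions. Summing over the stages,

$$\sum B\ \ge\ 2M-K-4K\ell-6Rt^2/K-2R\Delta\ \ge\ 1.8M-2R\Delta,$$

because $K+4K\ell\le5M/64$ and $6Rt^2/K\le0.12M$. Only $K$ commits are at centers, so

$$K\ \ge\ \sum Z\ \ge\ \frac{0.7}{L}(1.8M-2R\Delta)-R\Delta\ \ge\ 1.26K-2R\Delta.$$

Thus $\Delta\ge0.13K/R$. Since $K=\Theta(M/m)$ and $R=\Theta(m^3)$, we get $S=\Omega(M/m^4)=\Omega(N/\log^5N)$. ∎

## C Proof of Correctness and Optimality

### C.1 Proof of Lemma 1

Let $u$ be a schedule of the trace of $E$. We show by induction that each prefix of $u$ is an execution with the same labels as in $E$. Let $f$ be the next event, in message $p$.

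By (S1), the earlier events of $p$ and its post, if any, have occurred. So $p$ has the history that it has before $f$ in $E$. By (S2), no other message occupies its handler. Hence $f$ is enabled.

Suppose that $f$ accesses $x$. The order $\to_E$ orders the writes to $x$ totally, and orders each of them relative to $f$. By (S1), the same writes precede $f$ in $u$ and in $E$, in the same order. So $f$ has the same label in both.

It follows that the pairs generating $\to_u$ are the pairs generating $\to_E$ that lie within $\mathrm{dom}(u)$. This set is downward closed, so the transitive closures agree on it, and $u\sqsubseteq E$.

Conversely, an execution $u\sqsubseteq E$ satisfies (S1) by definition. For (S2), use induction on its prefixes. If a prefix is a schedule, its labels agree with $E$. A message has then finished exactly when its last event in $E$ has occurred. The next event is enabled, so it respects (S2). ∎

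### C.2 Proof of Theorem 2

There are finitely many classes, so termination follows from Theorem 3, which is proved independently below. At termination, $\mathcal E$ has the following property.

> **(C)** For every $E\in\mathcal E$ and every reversal $u.e'$ of a race of $E$, there are a reversal $u'.e'$ of the same race and an $E'\in\mathcal E$ such that $\mathrm{dom}(u)\subseteq\mathrm{dom}(u')$ and $u'.e'\sqsubseteq E'$.

If the race was treated at line 9, the exit condition of the loop gives (C) with $u'=u$. Otherwise the cover contains some $u'$ with $\mathrm{dom}(u)\subseteq\mathrm{dom}(u')$, and $u'.e'$ is then a reversal. After line 7, its completion is equivalent to a member of $\mathcal E$.

Suppose that a maximal execution $W$ is equivalent to no member of $\mathcal E$. Then $W\not\sqsubseteq E$ for all $E\in\mathcal E$. Indeed, if $W\sqsubseteq E$, then by Lemma 1 all messages of $W$ finish in $E$ at the same events and post the same messages, so $W\simeq E$.

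Let $u.e'$ be the shortest prefix of the sequence $W$ such that $u.e'\not\sqsubseteq E$ for all $E\in\mathcal E$. Let $p$ be the message of $e'$. Some $E\in\mathcal E$ satisfies $u\sqsubseteq E$. Every such $E$ contains $e'$, because $E$ is maximal and $p$ is enabled after $u$. Among them, *choose $E$ so that $e'$ has as few $\to_E$-predecessors as possible.*

By Lemma 1, $u$ is a schedule of the trace of $E$, but $u.e'$ is not. Since $u.e'$ is an execution and the labels of $u$ agree with $E$, it satisfies (S2). So (S1) fails, and $e'$ has a $\to_E$-predecessor outside $u$. Let $e$ be a $\to_E$-maximal one.

As $\mathrm{dom}(u)$ is downward closed, no successor of $e$ lies in $u$. So no event lies between $e$ and $e'$ in $\to_E$, and $(e,e')$ is one of the generating pairs of Definition 1. The earlier events of $p$ and its post lie in $u$. Hence $(e,e')$ is a race, on some variable $x$, and $u.e'$ is a reversal of it.

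Take $u'$ and $E'$ from (C). Both $u$ and $u'$ are happens-before prefixes of $E$, so

$$u\sqsubseteq u'\sqsubseteq u'.e'\sqsubseteq E'.$$

Thus $E'$ was a candidate in the choice of $E$. We show that $e'$ has fewer predecessors in $E'$.

Its predecessors in $E'$ are its predecessors in $u'.e'$. Each of them equals or $\to_{u'}$-precedes an event $f$ of $u'$ that belongs to $p$ or accesses $x$. We claim that $f\to_E e'$. This is clear if $f$ belongs to $p$.

Suppose that $f$ accesses $x$. One of $e,e'$ writes $x$ in $E$; call it $g$. Then $f$ and $g$ are ordered by $\to_E$. We cannot have $g\to_E f$, since $f$ lies in $E\setminus e$. So $f\to_E g$, and hence $f\to_E e'$.

Since $\to_{u'}$ is a restriction of $\to_E$, every predecessor of $e'$ in $E'$ is also one in $E$. The event $e$ is a predecessor in $E$, but not in $E'$, because it does not occur in $u'$. This contradicts the choice of $E$. ∎

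### C.3 Proof of Theorem 3

The program is executed only by *Run*$(v)$, which produces the maximal execution $\widehat v$. At line 1, $\mathcal E$ is empty. At line 7, $\widehat v$ is equivalent to no member of $\mathcal E$, by Appendix A.2. At line 9, if $\widehat v\simeq E'$ for some $E'\in\mathcal E$, then $v\sqsubseteq\widehat v\sqsubseteq E'$, which *Solve* excludes. So every run belongs to a new class. ∎
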